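# The Possible Outcomes of Nested Removal of Strictly Dominated Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested removal deletes a strategy only when a surviving pure strategy strictly dominates it. In infinite games it can have many outcomes, whereas universal removal, which also admits deleted dominators, has just one. We determine which configurations of outcomes are possible with two or more players. Take a game, a non-empty family $\mathcal F$ of its reductions, and a reduction $U$. One can add strategies so that the nested outcomes are exactly the members of $\mathcal F$ and the universal outcome is $U$ if and only if three elementary conditions hold. When $U$ is empty, it suffices that no member of $\mathcal F$ be reducible. For games with finitely many players and countable strategy sets, the only further restriction is that $\mathcal F$ be a $\mathbf\Sigma^1_2$ set, or an analytic set if every outcome must be reached within $\omega$ steps. Finally, among two-player games on the natural numbers, order independence and each of the three equivalences characterized by Crescenzi (2026) are $\mathbf\Pi^1_2$-complete.

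JEL CLASSIFICATION: C70, C72

## 1 Introduction

Iterated strict dominance comes in two versions. The *nested* procedure may remove a strategy only if some strategy still in the game dominates it. The *universal* procedure accepts any dominator, removed or not. In an infinite game, the universal procedure still has a unique outcome $\hat R^u$ (Chen, Long and Luo, 2007). The nested procedure has a family of outcomes $\hat{\mathbf R}^n$, each of which contains $\hat R^u$. Crescenzi (2026) characterizes the games in which this family is $\{\hat R^u\}$, and finds a game in which it is a different singleton.

What can the pair $(\hat{\mathbf R}^n,\hat R^u)$ look like in general? The answer says how much can be inferred from nested removal when it fails. Any structure shared by all families $\hat{\mathbf R}^n$ might let us select a canonical outcome, or recover $\hat R^u$, without recalling removed strategies.

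Simple games suggest that such structure exists. Let a player choose a natural number and receive it as her payoff. She can remove all her strategies, or all but any one. Thus a single wrong outcome brings infinitely many others with it, and the right outcome is their intersection. It is not clear from such examples whether a game can have, say, exactly two nested outcomes that are non-empty and disjoint.

We show that there is essentially no structure. Theorem 1 starts from an arbitrary game and lists three conditions that the outcomes of any larger game must satisfy. It then shows that every pair $(\mathcal F,U)$ satisfying them is obtained by adding strategies, all of which are removed in every order of elimination. Each nested outcome can be reached within $\omega$ steps, so the result also covers the procedure of Dufwenberg and Stegeman (2002). If only the sets are prescribed, and not the payoffs on them, the inclusion of $U$ in every member of $\mathcal F$ is the only restriction apart from one degenerate case (Corollary 1).

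Countable games cannot produce every family. Theorem 2 shows that they produce exactly the $\mathbf\Sigma^1_2$ families among those allowed by Theorem 1. Theorem 3 applies this construction to the criteria of Crescenzi (2026), which quantify over all elimination sequences. For two-player games on the natural numbers, their logical complexity cannot be lowered.

The construction uses two devices. An infinite chain of dominated strategies either vanishes or leaves a highest element, and so records a binary choice. A ladder, along which the players must take turns removing strategies, leaves nothing behind, and so can erase everything we add. The difficulty is that erasure could alter the recorded choices. We therefore store each choice infinitely many times and read only the tail of the record, which is intact at every stage before the ladder vanishes.

**Related work.** The closest results are examples. Dufwenberg and Stegeman (2002) exhibit order dependence, and Example 2 of Crescenzi (2026) has a unique, non-empty nested outcome and an empty universal one. We borrow chains and ladders from these examples; elimination that continues past a limit stage goes back to Lipman (1994). Apt (2007) and Luo, Qian and Qu (2020) give sufficient conditions for order independence. We know of no earlier characterization of the possible families of outcomes.

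Encoding logic in dominance relations is familiar from finite games (Gilboa, Kalai and Zemel, 1993; Conitzer and Sandholm, 2005; Pauly, 2016). There, order dependence and its hardness come from weak dominance. Zoble (2025) studies the descriptive complexity of rationalizability, and reports that several elimination procedures in games on the integers give sets that are neither analytic nor coanalytic. Those procedures remove all eligible strategies in each round, whereas we study the outcomes of all orders. Our use of well-founded trees is standard (Kechris, 1995).

**Paper structure.** Section 2 fixes notation. Section 3 characterizes the possible outcomes and gives examples. Section 4 treats countable games, and Section 5 discusses some implications. The main construction is in the Appendix.

## 2 Model

### 2.1 Games and reductions

A game $\Gamma=(I,(A_i),(u_i))$ has at least two players, two of whom are called 1 and 2. Strategy sets are non-empty and pairwise disjoint, and payoffs are real. A **reduction** is a product $R=\prod_i R_i$ with $R_i\subseteq A_i$. We identify a non-empty reduction with the set $\bigcup_i R_i$, and take every component of the empty reduction to be empty.

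For $a,b\in A_i$ and non-empty $R$, we say that $b$ **dominates** $a$ relative to $R$ if $u_i(a,c)<u_i(b,c)$ for all $c\in R_{-i}$. A reduction is **irreducible** if no member of any $R_i$ is dominated relative to $R$ by a member of $R_i$. It is **undominated** if no member of any $R_i$ is dominated relative to $R$ by a member of $A_i$. The empty reduction has both properties.

### 2.2 Elimination sequences and outcomes

A **nested step** from $R$ removes from each $R_i$ any set of strategies, each dominated relative to $R$ by a member of $R_i$. A **universal step** allows dominators in $A_i$. An **elimination sequence** starts at $\prod_iA_i$, takes steps of one kind, takes intersections at limit ordinals, and ends when nothing more can be removed. Its last term is its maximal reduction, or **outcome**. The classes of nested and universal sequences are $\mathcal E^n$ and $\mathcal E^u$. A term of a nested sequence is called **reachable**.

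By transfinite induction, an undominated reduction is contained in every term of every sequence. Hence the universal outcome $\hat R^u$ is the largest undominated reduction. It is contained in every member of the family $\hat{\mathbf R}^n$ of nested outcomes, and a nested outcome equals $\hat R^u$ exactly when it is undominated.

Section 4 uses two results of Crescenzi (2026). A reduction $R$ is **completely bounded** if, relative to $R$, each member of $R_i$ that has a dominator in $A_i$ has one that no member of $A_i$ dominates. It is **locally bounded** if the same holds with $R_i$ in place of $A_i$. Let $\mathcal E^{\tilde n}$ be the class of sequences whose steps are nested and remove each strategy by a dominator that survives the step (Gilboa, Kalai and Zemel, 1990). By Crescenzi's Theorem 2, $\mathcal E^n=\mathcal E^u$ if and only if all reachable reductions are completely bounded. By his Theorem 3, $\mathcal E^{\tilde n}=\mathcal E^n$ if and only if they are all locally bounded.

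## 3 Results

Fix a game $G=(I,(V_i),(g_i))$, and put $V=\prod_iV_i$ and $W=\bigcup_iV_i$. A game $\Gamma$ with the same players is an **extension** of $G$ if $V_i\subseteq A_i$ and $u_i=g_i$ on $V$ for every $i$. It **realizes** $(\mathcal F,U)$ if $\hat{\mathbf R}^n=\mathcal F$ and $\hat R^u=U$ in $\Gamma$.

**Definition 1.** Let $\mathcal F$ be a non-empty family of reductions of $G$, and let $U$ be a reduction of $G$. The pair $(\mathcal F,U)$ is **admissible** if:

- (A1) $U$ and all members of $\mathcal F$ are irreducible.
- (A2) $U\subseteq F$ for all $F\in\mathcal F$.
- (A3) If $U\neq\emptyset$, then for each $i$ and $v\in V_i\setminus U_i$ there is a function $f_v:U_{-i}\to\mathbb R$ such that $f_v>g_i(v,\cdot)$ everywhere, and no $p\in U_i$ has $f_v>g_i(p,\cdot)$ everywhere.

Condition (A3) says that $v$ can be improved upon without dominating anything in $U$. For finite $U$, it says that each $p\in U_i$ does strictly better than $v$ against some profile in $U_{-i}$. No condition relates one member of $\mathcal F$ to another.

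To describe families we use programs. A **rule** $B\to a$ has a possibly infinite set $B$ of premises and a conclusion $a$. The **closure** of a set is its smallest superset that contains the conclusion of a rule whenever it contains the premises. It is obtained by applying the rules in possibly transfinitely many rounds.

**Definition 2.** A **program** has a set $K$ of variables, a set of atoms, and a family of rules on the atoms. The atoms include the **literals** $(k,0)$ and $(k,1)$ for $k\in K$, and a further atom $q$, the **goal**. No rule concludes a literal. The program **accepts** $x\in\{0,1\}^K$ if $q$ is in the closure of the true literals $(k,x(k))$. If $W\subseteq K$, the **output** of an accepted $x$ is $\{v\in W:x(v)=1\}$.

**Proposition 1.** *Let $\mathcal F$ consist of a reduction $F_0$ and the outputs of a program with $W\subseteq K$. If $(\mathcal F,U)$ is admissible, it is realized by an extension of $G$ with the following properties.*

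1. *$F_0$ is reached within $\omega$ steps, and so is the output of any $x$ accepted in finitely many rounds.*
2. *The strategy sets are countable if $W$, the set of atoms and the family of rules are countable.*

*Proof.* See Appendix A.1. ∎

**Theorem 1.** *Let $\mathcal F$ be a non-empty family of reductions of $G$, and let $U$ be a reduction of $G$. The following are equivalent:*

1. *$(\mathcal F,U)$ is admissible.*
2. *Some extension of $G$ realizes $(\mathcal F,U)$.*
3. *Some extension of $G$ realizes $(\mathcal F,U)$ and reaches every member of $\mathcal F$ within $\omega$ nested steps.*

*Proof.*

- **1) ⟹ 3).** Take $K=W$ and, for each $F\in\mathcal F$, the rule $\{(v,1):v\in F\}\cup\{(v,0):v\in W\setminus F\}\to q$. The outputs are the members of $\mathcal F$, each accepted in one round. Apply Proposition 1 with any $F_0\in\mathcal F$.
- **3) ⟹ 2).** This is immediate.
- **2) ⟹ 1).** Conditions (A1) and (A2) follow from Section 2.2. Let $U\ne\emptyset$ and $v\in V_i\setminus U_i$. A universal sequence removes $v$ by some $b\in A_i$, relative to a reduction containing $U$. As $U$ is undominated, $f_v=u_i(b,\cdot)$ satisfies (A3). ∎

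If we are free to choose the payoffs, the conditions become simpler still.

**Corollary 1.** *Let $\mathcal F$ be a non-empty family of product sets indexed by $I$, and let $U$ be another such set. Some game realizes $(\mathcal F,U)$ if and only if every $F\in\mathcal F$ contains $U$ and, when $U\ne\emptyset$, satisfies $F_i=U_i$ whenever $F_{-i}$ is a singleton.*

*Proof.* For necessity, let $U\neq\emptyset$ and $F_{-i}=\{c\}$, so that $U_{-i}=\{c\}$. The members of $U_i$ are best replies to $c$. As $F$ is irreducible, so are all members of $F_i$. Then $F_i\times U_{-i}$ is undominated, which gives $F_i=U_i$.

For sufficiency, choose non-empty sets $V_i$ containing all the $F_i$. If $U=\emptyset$, let all payoffs be zero. Otherwise fix a profile $\bar p\in U$. Let $g_i(a,c)=1$ if $a\in U_i$ and $c=\bar p_{-i}$, and let $g_i(a,c)=0$ otherwise. Then $U$ is irreducible. Domination within $F_i$ would require $F_{-i}=\{\bar p_{-i}\}$ and $F_i\neq U_i$, so (A1) holds. Condition (A3) holds with $f_v=1/2$. Apply Theorem 1. ∎

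### 3.1 Examples

**Example 1.** Singletons are irreducible. Hence any non-empty set of profiles of any game is, viewed as a family of singletons, the family of nested outcomes of an extension with $U=\emptyset$. In particular, exactly two disjoint outcomes can occur. There is also an extension of the prisoner's dilemma in which every nested sequence ends at mutual cooperation.

**Example 2.** Let $G$ be a stag hunt, let $\mathcal F=\{V\}$, and let $U$ consist of either one of the two strict equilibria. This pair is admissible. So one extension has the efficient equilibrium as its universal outcome, and another has the inefficient one. In both, nested removal is order independent and returns the whole stag hunt. Thus even a non-empty $\hat R^u$ cannot be recovered from the nested outcomes and the payoffs on them.

**Example 3.** Matching pennies has six irreducible reductions: $\emptyset$, the four singletons, and $V$. With $U=\emptyset$, all 63 non-empty families of these are realized. By (A3), a singleton $U$ would have to be a strict equilibrium, and there is none. The only other admissible pair is therefore $(\{V\},V)$.

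## 4 Countable games

Call a game **countable** if it has finitely many players and countable strategy sets. Its reductions are then points of the compact metrizable space $\{0,1\}^W$. Recall that an **analytic** set is a projection of a Borel set, and a **coanalytic** set is the complement of an analytic one. A $\mathbf\Sigma^1_2$ set is a projection of a coanalytic set, and a $\mathbf\Pi^1_2$ set is the complement of a $\mathbf\Sigma^1_2$ set. We use the standard normal forms of these classes (Kechris, 1995, Sections 14, 25 and 37).

**Lemma 1.** *Every coanalytic set $C\subseteq\{0,1\}^{\mathbb N}$ is the set of assignments accepted by a countable program.*

*Proof.* There is a set $T$ of pairs $(\sigma,\tau)$ of finite sequences of equal length with the following property: $x\notin C$ if and only if some $\beta\in\mathbb N^{\mathbb N}$ has $(x|n,\beta|n)\in T$ for all $n$.

Take an atom $q_\tau$ for each finite sequence $\tau$ of natural numbers, with goal $q_\emptyset$. Take the rules $\{q_{\tau m}:m\in\mathbb N\}\to q_\tau$. For each binary $\sigma$ and each $\tau$ of the same length, take one more rule concluding $q_\tau$. Its premises are the literals $(k,\sigma_k)$, together with $q_\tau$ itself if $(\sigma,\tau)\in T$. In the latter case the rule has no effect. Call this program $\Pi_T$.

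Suppose $x$ is not accepted. We can then choose $\beta$ term by term so that no $q_{\beta|n}$ is in the closure, and this $\beta$ witnesses $x\notin C$. Conversely, let $\beta$ witness $x\notin C$. The true literals and the atoms $q_\tau$ with $\tau$ not an initial segment of $\beta$ form a closed set that omits the goal. ∎

**Theorem 2.** *Let $G$ be countable and $(\mathcal F,U)$ admissible.*

1. *A countable extension of $G$ realizes $(\mathcal F,U)$ if and only if $\mathcal F$ is $\mathbf\Sigma^1_2$.*
2. *A countable extension of $G$ realizes $(\mathcal F,U)$ and reaches every member of $\mathcal F$ within $\omega$ nested steps if and only if $\mathcal F$ is analytic.*

*Proof.*

- **Necessity.** Once idle steps are dropped, an elimination sequence of a countable game has countable length. It can thus be coded by a well-ordering of a subset of $\mathbb N$, with a set of strategies attached to each point. Being a well-ordering is a coanalytic condition. The other requirements on a sequence and its outcome are Borel, jointly in the code and the payoffs. So being reachable and being an outcome are $\mathbf\Sigma^1_2$ conditions. If the length is a fixed countable ordinal, no well-ordering needs to be coded and these conditions are analytic.
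- **Sufficiency in 1).** Let $K$ be the disjoint union of $W$ and $\mathbb N$. Then $\mathcal F$ is the projection of a coanalytic subset of $\{0,1\}^K$. Enumerate $K$, and apply Lemma 1 and Proposition 1 with any $F_0\in\mathcal F$.
- **Sufficiency in 2).** Now $\mathcal F$ is the projection of $\bigcap_nO_n$ for some open sets $O_n\subseteq\{0,1\}^K$. Take a rule $B\to q_n$ for each finite set $B$ of literals whose truth implies membership in $O_n$. Add the rule $\{q_n:n\in\mathbb N\}\to q$. This program accepts exactly $\bigcap_nO_n$, in two rounds, and Proposition 1 applies. ∎

**Corollary 2.** *A countable game has either at most $\aleph_1$ or exactly $2^{\aleph_0}$ nested outcomes. There is a countable game in which no countable ordinal bounds the numbers of steps needed to reach its nested outcomes.*

*Proof.* The family of nested outcomes is $\mathbf\Sigma^1_2$ by the necessity argument above. Such a set is a union of $\aleph_1$ Borel sets, each countable or of size $2^{\aleph_0}$ (Kechris, 1995, Sections 13 and 38).

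For the second claim, let $V_1=\mathbb N$, let $V_2$ be a singleton, and let payoffs be zero. Take $U=\emptyset$ and a family $\mathcal F$ that is $\mathbf\Sigma^1_2$ but not analytic, and realize this pair by Theorem 2. The outcomes reached within a fixed countable number of steps form an analytic set, so they do not exhaust $\mathcal F$. ∎

Let $\mathcal G$ be the space of two-player games in which each strategy set is a copy of $\mathbb N$, with pointwise convergence of payoffs. A $\mathbf\Pi^1_2$ subset of $\mathcal G$ is **$\mathbf\Pi^1_2$-complete** if every $\mathbf\Pi^1_2$ subset of $\{0,1\}^{\mathbb N}$ is its preimage under a continuous map. Such a set is not $\mathbf\Sigma^1_2$. Completeness for $\mathbf\Sigma^1_2$ is defined in the same way.

**Theorem 3.** *Each of the following properties defines a $\mathbf\Pi^1_2$-complete subset of $\mathcal G$:*

1. *Nested removal is order independent.*
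2. *$\hat{\mathbf R}^n=\{\hat R^u\}$.*
3. *$\mathcal E^n=\mathcal E^u$.*
4. *$\mathcal E^{\tilde n}=\mathcal E^n$.*

*The set of games with $\hat R^u\in\hat{\mathbf R}^n$ is $\mathbf\Sigma^1_2$-complete.*

*Proof.* See Appendix A.2. ∎

## 5 Discussion

### 5.1 Simpler criteria for equivalence

Crescenzi (2026) observes that $\mathcal E^n=\mathcal E^u$ whenever all reductions, reachable or not, are completely bounded. This condition is coanalytic on $\mathcal G$, and he shows by example that it is not necessary. Theorem 3 shows that no condition of this kind is both necessary and sufficient. The same holds for any condition asserting the existence of a countable object, such as a ranking of strategies, relative to which all reductions pass a Borel test. All such conditions are $\mathbf\Sigma^1_2$.

The theorem also qualifies the view that nested removal is the simpler procedure. Each nested step does inspect fewer dominators. But a strategy survives universal removal exactly when some undominated reduction contains it, which is an analytic condition. Survival in some nested order is $\mathbf\Sigma^1_2$-complete, by Part 2 of Appendix A.2.

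### 5.2 Scope of the construction

Our results concern dominance by pure strategies. The extensions give every player infinitely many strategies, and we claim no regularity for their payoffs. Some irregularity is unavoidable, since compact strategy sets and payoffs upper semicontinuous in own strategy force $\hat{\mathbf R}^n=\{\hat R^u\}$ (Crescenzi, 2026). We have not determined which families arise in intermediate classes, such as continuous games on open intervals.

## A Appendix

### A.1 Proof of Proposition 1

The proof has six parts. Part 1 turns a combinatorial object, called a network, into a game. Part 2 builds the network we need, Parts 3–5 compute its outcomes, and Part 6 adjusts the payoffs.

**Part 1) Networks.** A **network** consists of:

- disjoint sets $A_i$ of nodes, *owned* by the players;
- a strict partial order $<$ that compares only nodes with the same owner, and a strictly increasing map $h$ from nodes to $[0,1)$;
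- for each node $a$, disjoint sets $P(a)$ and $Q(a)$ of nodes owned by other players;
- a set of nodes called **markers**, each labelled by some node.

A **state** $S$ is a set of nodes, said to be *present*. In $S$, a node $a$ is **protected** if $S$ meets $P(a)$, and **blocked** if $S$ meets $Q(a)$. A present node $a$ is **removable by** $b$ if $a<b$, $a$ is unprotected, and $b$ is present and unblocked.

A **run** starts with all nodes, deletes any set of removable nodes at each step, and takes intersections at limits. A state is **terminal** if nothing is removable in it. Along a run, an unblocked node stays unblocked.

Let $a\in A_i$ and $c\in A_{-i}$. Put $\mu(a,c)=h(a)+1$ if some coordinate of $c$ is a marker with label $\le a$, and $\mu(a,c)=h(a)$ otherwise. Define

$$
\phi(a,c)=\begin{cases}2&\text{if a coordinate of }c\text{ is in }P(a),\\ -1&\text{if none is in }P(a)\text{ and one is in }Q(a),\\ \mu(a,c)&\text{otherwise.}\end{cases}
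$$

Payoffs $u_i$ **fit** the network if two conditions hold. First, $u_i(\cdot,c)=\phi(\cdot,c)$ whenever $c$ consists of markers. Second, for all $c$ and all $a<b$, we have $u_i(a,c)<u_i(b,c)$ exactly when $\phi(a,c)<\phi(b,c)$.

A state is **rich** if, for all nodes $a$ and $b$, every player has a present marker with label $a$ outside $P(a)\cup Q(a)\cup P(b)\cup Q(b)$.

**Lemma 2.** *Let the payoffs fit the network, let $S$ be rich, and let $a,b\in A_i$. Then $b$ dominates $a$ relative to $S$ if and only if $a<b$, $a$ is unprotected, and $b$ is unblocked.*

*Proof.* If the three conditions hold, then for all $c\in S_{-i}$,
$$\phi(a,c)\le\mu(a,c)<\mu(b,c)\le\phi(b,c).$$

Conversely, let $b$ dominate $a$, and let $c\in S_{-i}$ consist of markers given by richness. Then $\phi(b,c)>\phi(a,c)\geq1$, which forces $a<b$. If a member of $P(a)$ were present, substituting it into $c$ would give $a$ the highest value of $\phi$. If a member of $Q(b)$ were present, substituting it would give $b$ the lowest value. Both contradict domination. ∎

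**Part 2) The construction.** Let $\Pi$ be the program. Put $W^\circ=W\setminus U$ and $K^*=K\cup\{*\}$, where $*$ is a new variable. The members of $W$ are the **old** nodes and keep their owners. All other nodes are **new**, and each has a **level** in $\mathbb N$.

*Switches.* For $k\in K^*$ and $n\in\mathbb N$, player 1 owns nodes $y^k_n$ and $w^k_{n,m}$, $m\in\mathbb N$, of level $n$. These nodes and the old nodes are called **sources**.

*Rules.* Add to $\Pi$ the atoms $(*,0)$, $(*,1)$, $t^k_n$, $r^k_n$, $o_v$, $d_v$ and $d$. Add the following rules, for $k\in K^*$, $v\in W^\circ$ and $j,n\in\mathbb N$:

- (R1) $\{w^k_{n,m}:m\ge j\}\to t^k_n$.
- (R2) $\{w^k_{l,m}:l\ge j,\ m\geq 0\}\to(k,1)$.
- (R3) $\{y^k_n\}\to r^k_j$ if $n\geq j$, and $\{r^k_l:l\in\mathbb N\}\to(k,0)$.
- (R4) $\{(*,1),(v,0)\}\to o_v$ and $\{(*,1),(v,1)\}\to d_v$.
- (R5) $\{(*,0)\}\to o_v$ if $v\notin F_0$, and $\{(*,0)\}\to d_v$ if $v\in F_0$.
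- (R6) $\{v\}\to d_v$, and $\{d_{v'}:v'\in W^\circ\}\to d$.

Informally, $(*,1)$ selects the output of the program and $(*,0)$ selects $F_0$. The atom $o_v$ permits the removal of $v$, and $d_v$ records that $v$ has been dealt with.

Assign $o_v$ to player 1 if $v\in V_2$, and assign all other atoms to player 2. For every source or atom $b$, add a **relay** atom $b'$ with a different owner, and the rule $\{b\}\to b'$. In each earlier rule, replace a premise by its relay if it has the same owner as the conclusion. Now no premise shares an owner with its conclusion. Apart from the relays, closures are unchanged, and each round of derivation takes at most two rounds. We leave relays implicit below.

*Copies.* For each atom $a$, each rule $\rho$ concluding $a$, and each $n$, the owner of $a$ has nodes $a[n]$ and $\rho[n]$ of level $n$. An atom has **fired** if all its copies are absent. A source has fired if it is absent.

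*Rungs.* The owner of $v\in W^\circ$ has a node $s_{v,n}$ of each level $n$. Every player $i$ has markers $z_{i,n,\lambda}$ of level $n$, for $\lambda\in\Lambda$. Here $\Lambda$ is an infinite set with the same cardinality as the set of all other nodes. Fix a surjection from $\Lambda$ onto the set of all nodes, and label $z_{i,n,\lambda}$ by the image of $\lambda$. The nodes $s_{v,n}$ and the markers are called **rungs**.

*Order.* The order is generated by
$$y^k_n<w^k_{n,0}<w^k_{n,1}<\cdots,\qquad a[n]<\rho[n]\ \text{ if }\rho\text{ concludes }a,\qquad v<s_{v,0}<s_{v,1}<\cdots,$$
and by placing $z_{i,n,\lambda}$ above every new node of player $i$ of level below $n$, except the nodes $s_{v,m}$.

Put $h=\eta/(1+\eta)$, where $\eta=0$ on $W$, $\eta(\rho[n])=n+\frac32$, $\eta(w^k_{n,m})=n+2-\frac1{m+2}$, and $\eta=n+1$ on all other nodes of level $n$.

*Protection and blocking.* The sets $P$ and $Q$ are empty except as follows.

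- $P(y^k_n)=\{t^k_n[n]\}$ and $P(w^*_{n,0})=\{q[n]\}$.
- For $v\in W^\circ$, $P(v)$ consists of all copies of $o_v$.
- $Q(\rho[n])$ consists of the sources, and all copies of the atoms, that are premises of $\rho$. So $\rho[n]$ is unblocked exactly when all premises of $\rho$ have fired.
- For a rung $b$ of level $n$, $Q(b)$ consists of the other players' new nodes of level at most $n-2$. If $b$ is a marker of player 1, it also contains all copies of $d$.

This defines a network, which is countable under the hypothesis of property 2. Call a stage of a run **live** if some new node is present.

**Lemma 3.** *At a live stage, all rungs of sufficiently high level are blocked and present. In particular, the state is rich.*

*Proof.* A rung lies only below rungs of higher level with the same owner. Suppose a new node of level $n$, owned by $i$, is present. The other players' rungs of level at least $n+2$ are blocked, and always have been. So their rungs of level at least $n+1$ are present, and these block $i$'s rungs of level at least $n+3$. Hence all rungs of level at least $n+3$ are blocked, and therefore present.

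Richness follows because markers protect nothing, and each set $Q(b)$ contains markers of only finitely many levels. ∎

**Part 3) Every run selects a member of $\mathcal F$.** Fix a run. For a live stage $\alpha$, let $D^\alpha$ be the closure of the set of absent sources. These sets increase with $\alpha$.

Call a level $n$ **safe** at $\alpha$ if all rungs of level above $n$ are blocked. Then $n$ is safe at all earlier stages, and no node of level $n$ has been removed by a rung. By Lemma 3, all large levels are safe.

*(a) If $n$ is safe at $\alpha$ and $a[n]$ is absent, then $a\in D^\alpha$. In particular, every fired atom is in $D^\alpha$.*

We use induction on $\alpha$. The node $a[n]$ was removed at some stage $\beta<\alpha$ by some $\rho[n]$. All premises of $\rho$ had then fired, so they are in $D^\beta$ by the inductive hypothesis. Hence $a\in D^\beta$.

*(b) $D^\alpha$ does not contain both $(k,0)$ and $(k,1)$.*

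Otherwise, by (R2) and (R3), there is a safe $n$ for which $y^k_n$ and all the $w^k_{n,m}$ are absent. Let $y^k_n$ have been removed at stage $\beta<\alpha$. It was removed by some $w^k_{n,m}$, which was then present. Its protector was absent, so $t^k_n\in D^\beta$ by (a). By (R1), only finitely many $w^k_{n,m}$ were present at $\beta$. The highest of them can be removed only by a rung. It is therefore still present at $\alpha$, a contradiction.

Define $x(k)=1$ if $(k,1)\in D^\alpha$ for some live $\alpha$, and $x(k)=0$ otherwise. By (b), every literal in any $D^\alpha$ is true under $x$.

Suppose $x(*)=1$. Then at some live stage $\alpha$, the node $w^*_{n,0}$ is absent for a safe $n$. Its protector $q[n]$ is absent too, so $q\in D^\alpha$ by (a). The non-literal atoms of $\Pi$ are concluded only by rules of $\Pi$, so $\Pi$ accepts $x|K$. In this case let $F$ be its output. If $x(*)=0$, let $F=F_0$. Either way $F\in\mathcal F$, and (R4)–(R6) give the following.

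*(c) If $o_v\in D^\alpha$, then $v\notin F$. If $d_v\in D^\alpha$, then $v\in F$ or $v$ is absent at $\alpha$.*

**Part 4) A run that reaches a terminal state ends at $F$.** Suppose first that the terminal stage is live. We derive a contradiction in five steps.

(i) *No present, unprotected node lies below an unblocked rung.* Otherwise, by Lemma 3, we can choose an unblocked rung of highest level above that node. All rungs above the chosen one have always been blocked, so it is present. The node is then removable.

(ii) *If all premises of a rule $\rho$ have fired, so has its conclusion $a$.* Otherwise some $a[n]$ is present. As $\rho[n]$ is unblocked and the state is terminal, $\rho[n]$ is absent. It was removed by a rung, which is still unblocked and lies above $a[n]$. This contradicts (i).

(iii) *All true literals have fired.* For each $k$ and $n$, only finitely many $w^k_{n,m}$ are present, since otherwise one with $m\ge1$ would be removable. By (R1), $t^k_n$ has fired, so $y^k_n$ is unprotected. Hence either $y^k_n$ is absent or all the $w^k_{n,m}$ are. The first alternative holds for infinitely many $n$, or the second holds for all large $n$. By (R2) and (R3), a literal of $k$ has fired. By (a), it is the true one.

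(iv) *The atom $d$ has fired.* Let $v\in W^\circ$. If $v\in F$, then $d_v$ has fired by (R4) or (R5). If $v\notin F$, then $o_v$ has fired by the same rules. As $s_{v,0}$ is never blocked, (i) shows that $v$ is absent, so $d_v$ has fired by (R6). Hence $d$ has fired.

(v) Let $n$ be the lowest level of a present new node. Protectors of new nodes are unprotected nodes of the same level, so some present node of level $n$ is unprotected. It lies below a rung of level $n+1$, which is unblocked by (iv) and the choice of $n$. This contradicts (i).

So the terminal state is a subset of $W$. Members of $U$ lie below nothing and are never removed. A node $v\in W^\circ$ can be removed only at a live stage at which $o_v$ has fired. By (a) and (c), all members of $F$ therefore survive.

The markers of player 1 have been removed, so one of them was unblocked at a live stage $\alpha$. Then $d\in D^\alpha$, and hence $d_v\in D^\alpha$ for all $v\in W^\circ$. By (c) and (A2), every old node outside $F$ is absent. The terminal state is $F$.

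**Part 5) Every member of $\mathcal F$ is reached.** As long as no node $\rho[n]$ has been removed, we can fire the conclusion of any rule whose premises have fired, by removing all its copies in one step. We can also set variables as follows.

- To set $k$ to 0, remove all $w^k_{n,m}$ with $m\ge1$ and fire all $t^k_n$. Then remove each $y^k_n$ by $w^k_{n,0}$, and fire the $r^k_j$ and $(k,0)$.
- To set $k$ to 1, remove all $w^k_{n,m}$ in one step and fire $(k,1)$. For $k=*$, this is possible once $q$ has fired.

To reach $F=F_0$, set $*$ to 0. To reach the output $F$ of an accepted $x$, set all $k\in K$ according to $x$ simultaneously. Then apply the rules of $\Pi$ until $q$ fires, and set $*$ to 1.

In both cases, fire $o_v$ for all $v\in W^\circ\setminus F$, remove these $v$ by $s_{v,0}$, and fire all $d_v$ and then $d$. The number of steps so far is finite if $F=F_0$ or if $x$ is accepted in finitely many rounds.

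Now remove the new nodes level by level. When all levels below $n$ are gone, the rungs of level $n+1$ are present and unblocked. They remove the unprotected nodes of level $n$ in one step, and the rest in another. After $\omega$ steps the state is $F$.

**Part 6) Payoffs.** For $v\in V_i\setminus U_i$, extend $f_v$ to $V_{-i}$ by putting $f_v(c)=g_i(v,c)+1$ outside $U_{-i}$. If $U=\emptyset$, use this formula everywhere. Fix $v_i^0\in V_i$.

For $c\notin V_{-i}$, put $u_i(a,c)=\phi(a,c)$. For $c\in V_{-i}$, put

$$
\begin{aligned}
u_i(v,c)&=g_i(v,c)&&\text{for }v\in V_i,\\
u_i(s_{v,n},c)&=g_i(v,c)+\tfrac{n+1}{n+2}\big(f_v(c)-g_i(v,c)\big),\\
u_i(a,c)&=g_i(v_i^0,c)+\phi(a,c)-2&&\text{for all other }a.
\end{aligned}
$$

This game extends $G$. To see that it fits the network, let $c\in V_{-i}$ and take two comparable nodes. If they lie in a chain $v<s_{v,0}<\cdots$, both $u_i(\cdot,c)$ and $\phi(\cdot,c)=h$ increase strictly along it. Otherwise both fall under the third line, where $u_i(\cdot,c)$ is a translate of $\phi(\cdot,c)$.

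By Lemmas 2 and 3, nested steps and network steps coincide at live stages. A state that is reached and is not live is terminal. By Part 4 it belongs to $\mathcal F$, so it is irreducible by (A1). Hence the nested sequences are exactly the runs ending in a terminal state, and $\hat{\mathbf R}^n=\mathcal F$.

Finally, $\hat R^u\subseteq F_0\subseteq V$. Relative to any non-empty reduction of $G$, each $v\in W^\circ$ is dominated by $s_{v,0}$. Thus $\hat R^u\subseteq U$.

If $U\neq\emptyset$, then on $U_{-i}$ the payoff of every strategy in $A_i$ is bounded above by that of a member of $U_i$ or by some $f_v$. By (A1) and (A3), $U$ is undominated. Thus $\hat R^u=U$. ∎

### A.2 Proof of Theorem 3

**Part 1) Upper bounds.** By the proof of Theorem 2, being reachable and being an outcome are $\mathbf\Sigma^1_2$, jointly in the game and the reduction.

Property 1 fails exactly when there are two different outcomes, and property 2 fails exactly when some outcome is not undominated. By the results quoted in Section 2.2, properties 3 and 4 fail exactly when some reachable reduction is not completely bounded or not locally bounded, respectively. Lastly, $\hat R^u\in\hat{\mathbf R}^n$ exactly when some outcome is undominated.

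Being undominated, completely bounded or locally bounded is a Borel condition. So all five existential statements are $\mathbf\Sigma^1_2$.

**Part 2) Outcomes.** Let $X\subseteq\{0,1\}^{\mathbb N}$ be $\mathbf\Sigma^1_2$. Write it as the projection of a coanalytic set of pairs $(\xi,x)$ of binary sequences. Representing that set as in Lemma 1 and fixing $\xi$ gives sets $T_\xi$ with two properties. The program $\Pi_{T_\xi}$ accepts some assignment if and only if $\xi\in X$. Whether a given pair belongs to $T_\xi$ depends on finitely many coordinates of $\xi$.

Let $G$ have two players with one strategy each, $v_1$ and $v_2$, and let $U=F_0=\emptyset$. Add to $\Pi_{T_\xi}$ the variables $v_1,v_2$ and a new goal, concluded by one rule with premises $q_\emptyset$, $(v_1,1)$ and $(v_2,1)$. Proposition 1 gives a game with $\hat R^u=\emptyset$ and

$$\hat{\mathbf R}^n=\{\emptyset,V\}\ \text{ if }\xi\in X,\qquad \hat{\mathbf R}^n=\{\emptyset\}\ \text{ if }\xi\notin X.$$

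In its network only the sets $Q(\rho[n])$ vary with $\xi$, and each depends on finitely many coordinates. We thus have a continuous map into $\mathcal G$, and properties 1 and 2 hold exactly when $\xi\notin X$. Note also that $v_1$ survives in some nested order exactly when $\xi\in X$.

Now take $F_0=V$ and use the premises $(v_1,0),(v_2,0)$ instead of $(v_1,1),(v_2,1)$. Then $\hat R^u\in\hat{\mathbf R}^n$ exactly when $\xi\in X$, which proves the last claim of the theorem.

**Part 3) Classes of sequences.** For properties 3 and 4 we use a simpler network. Add to $\Pi_{T_\xi}$ a rule with no premises for each literal. Give all atoms to player 2, and insert relays owned by player 1 as in Appendix A.1. The nodes are as follows.

- Each atom $a$ is a node. Each rule $\rho$ concluding $a$ is a node above $a$, and $Q(\rho)$ is its set of premises.
- Player 1 has a chain $b_0<b_1<\cdots$ with $P(b_m)=\{q_\emptyset\}$. She also has nodes $e_k$, $k\in\mathbb N$, each above the whole chain, with $Q(e_k)=\{(k,0),(k,1)\}$.
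- Each player has countably many markers, comparable to nothing, whose labels range over all nodes.

All other sets $P$ and $Q$ are empty. Let $h(b_m)=m/(2m+2)$, let $h=1/2$ on rules and on the $e_k$, and let $h=0$ elsewhere. With payoffs $\phi$, the game depends continuously on $\xi$.

By Lemma 2 and induction, maximal nodes of the order are never dominated, and every reachable state is rich. Also by induction, every absent atom is in the closure of the absent literals under $\Pi_{T_\xi}$.

Suppose $\xi\notin X$. Whenever $q_\emptyset$ is absent, both literals of some variable $k$ are absent. Otherwise the absent literals would extend to an accepted assignment. So whenever some $b_m$ is dominated, it is dominated by some $e_k$. A dominated atom is dominated by a rule. These dominators are present and are dominated by nothing, so every reachable reduction is completely and locally bounded.

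Suppose $\xi\in X$. Remove the true literals of an accepted assignment, and then remove the non-literal atoms of their closure, round by round. In the resulting state $q_\emptyset$ is absent, all $e_k$ are blocked, and all $b_m$ are present. The dominators of $b_0$ are exactly $b_1,b_2,\dots$, each dominated by the next. This reachable reduction is neither completely nor locally bounded.

Hence properties 3 and 4 hold exactly when $\xi\notin X$. ∎
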